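\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,stmaryrd,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\Pi_{\Omega}}
\newcommand{\EO}{\mathcal{E}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\te}[1]{\bm{\mathcal{#1}}}
\newcommand{\tT}{\te{T}}
\newcommand{\tX}{\te{X}}
\newcommand{\tY}{\te{Y}}
\newcommand{\tZ}{\te{Z}}
\newcommand{\tG}{\te{G}}
\newcommand{\tD}{\te{D}}
\newcommand{\tR}{\te{R}}
\newcommand{\tS}{\te{S}}
\newcommand{\bX}{\overline{\te{X}}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Basin of Attraction of Alternating Least Squares\\ with a Tucker Wrapper}
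\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Li complete a low-rank tensor by two-level alternating least squares on a tensor network with a Tucker wrapper. For order $N$, side length $d$, multilinear rank $r$ and incoherence $\mu$, they state linear convergence from about $(\mu r)^{N-1}d\log d$ entries, assuming that every iterate is incoherent. We determine the cost of assuming incoherence only of the target and the initial guess. For fixed $N\ge3$, the worst-case number of entries needed for convergence from all incoherent initial guesses of relative error $\theta$ is
\[
(\mu r)^{N-1}d+\theta^2(\mu r)^{N-2}d^2,
\]
up to a factor $O(\log^4d)$. The second term comes from an explicit, perfectly conditioned example. From an open set of incoherent initial guesses, the first least squares solve enters a valley arbitrarily far from the target, and no later descent step on the factors or the core can leave it. The matching upper bound holds for every incoherent target, uses the same sample at every step, and does not involve the condition number. We also prove that the second term disappears if all iterates are assumed incoherent.
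\end{abstract}

\section{Introduction}

Low-rank tensor completion (LRTC) asks for a tensor $\tT\in\R^{d\times\dots\times d}$ of order $N$, given its entries on a small random set $\Omega$. A common approach is to choose a low-rank format for the estimate $\tX$ and to reduce
\begin{equation}\label{loss}
f(\tX)=\|\PO(\tX-\tT)\|_F^2
\end{equation}
by alternating least squares (ALS). Here $\PO$ sets the entries outside $\Omega$ to zero.

Cai and Li~\cite{CL} use a tensor network (TN) surrounded by orthonormal factor matrices, which they call a Tucker wrapper, and fit it by a two-level ALS method (TLALS). Their Theorem~4.3 and the remark after it state local linear convergence from $O(r^{N-1}d\log d)$ entries. No method can do with fewer, by a lower bound of Krishnamurthy and Singh~\cite{KS}. However, the theorem assumes that the factor matrices are incoherent \emph{at every iteration}. This is presented as a mild strengthening of the usual assumption on $\tT$, although nothing in TLALS enforces it. The natural improvement would be to assume incoherence of the initial guess and prove that it persists.

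Earlier analyses obtain incoherence of the iterates in several ways. One way is to add a penalty, a projection or a trimming step~\cite{XY,Tong,CLX}. Another is to analyze variants of ALS that use fresh samples~\cite{JO,LM}. A third is to follow the trajectory from a particular spectral initialization~\cite{CLPC,WCW}. All these results use at least $d^{3/2}$ entries. Near-linear sample sizes are known to suffice for Riemannian gradient descent in very small neighborhoods of the target. At sampling rate $p$, the relative radius is of order $\sqrt p$ for matrices~\cite{WCCL,CLY} and of order $p$ for tensor trains~\cite{BZ}. On the negative side, Dai, Milenkovic and Kerman~\cite{DMK} identified barriers to descent in matrix completion, and Josz and Li~\cite{JL} exhibited a spurious minimum at infinity in a $2\times2$ instance. Our example develops this phenomenon. We know of no earlier result that determines the size of the basin of ALS for randomly sampled tensors.

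In this paper, we show that the improvement above is possible only within relative distance
\begin{equation}\label{radius}
\theta\approx\sqrt{\frac{|\Omega|}{(\mu r)^{N-2}d^2}}
\end{equation}
of the target. Beyond this radius we construct incoherent initial guesses from which TLALS fails, whichever descent method is used for the core. Within it, up to logarithms, we prove linear convergence. Thus a basin of constant radius costs about $d^2$ entries \emph{for every order} $N\ge3$, whereas about $d$ entries suffice if the iterates are assumed incoherent. The radius \eqref{radius} exceeds $\sqrt p$ by the factor $(d/\mu r)^{(N-2)/2}$.

Section~\ref{sec:pre} fixes terminology and Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} states the lower bound and the matching upper bound. Section~\ref{sec:ex} treats other targets, and Section~\ref{sec:end} concludes. The proofs for Section~\ref{sec:conv} are in the Appendix.

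\vspace{0.1in}
\noindent{\bf Notations}\; Vectors, matrices and tensors are written $\ve a$, $\ma A$ and $\te A$, and $[d]=\{1,\dots,d\}$ with $d\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $r$th singular value is $\sigma_r$, the pseudoinverse is $\ma A^\dagger$, and the coordinate vectors are $\ve e_i$. The order $N\ge3$ is fixed. The positive constants $C,c$ depend only on $N$ and may change from line to line.

\section{Preliminary}\label{sec:pre}

\noindent{\bf Unfoldings and Products}\;
The mode-$n$ unfolding of $\tX$ is $\tX_{(n)}$. Its rows are the mode-$n$ slices, and its range is the \emph{mode-$n$ space} of $\tX$. The modal product is given by $[\tX\times_n\ma B]_{(n)}=\ma B\tX_{(n)}$, and $\llbracket\tG;\ma A^{(1)},\dots,\ma A^{(N)}\rrbracket$ denotes the product in all modes. We also regard a tensor as a multilinear form $\tX(\ve u_1,\dots,\ve u_N)$. Let $\sM$ be the set of tensors whose mode spaces all have dimension at most $r$.

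\vspace{0.1in}
\noindent{\bf Incoherence}\;
If $\ma Q$ is the orthogonal projector onto a subspace $U\subset\R^d$, put $\ell(U)=\max_i\|\ma Q\ve e_i\|^2$. Equivalently, $\ell(U)$ is the largest squared coordinate of a unit vector in $U$, so $\ell$ is monotone under inclusion. Let $\ell_n(\tX)$ be the value of $\ell$ on the mode-$n$ space of $\tX$. We set
\[
q=\mu r/d\in[1/d,1],
\]
so that $\mu$-incoherence means $\ell_n\le q$ for all $n$.

\vspace{0.1in}
\noindent{\bf Warm Starts}\;
Let $\tT$ have multilinear rank $(r,\dots,r)$, and put $g=\min_n\sigma_r(\tT_{(n)})$. For $0<\theta\le1/8$, a tensor $\tX_0\in\sM$ is a \emph{$\theta$-warm start} if
\[
\|\tX_0-\tT\|_F\le\theta g\qquad\text{and}\qquad \ell_n(\tX_0)\le4q\quad\text{for all }n.
\]
A warm start may depend on $\Omega$, as an initial guess computed from the data does.

\section{Algorithm}\label{sec:alg}

TLALS maintains $\tX=\llbracket\tG;\ma A^{(1)},\dots,\ma A^{(N)}\rrbracket$. Each $\ma A^{(n)}\in\R^{d\times r}$ has orthonormal columns, and the core $\tG$ is a TN on a given diagram. Iteration $t$ takes $\tX_{t-1}$ to $\tX_t$ in two levels.

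\paragraph{Updating the factor matrices}
For $n=1,\dots,N$, the method minimizes \eqref{loss} over the $n$th factor. It then restores orthonormality by a QR step, which does not change the tensor. In other words, it replaces $\tX$ by a minimizer $\tX^+$ of $f$ on the linear space
\begin{equation}\label{W}
\sW=\{\tX\times_n\ma B:\ \ma B\in\R^{d\times d}\}\subset\sM .
\end{equation}
This space consists of the tensors whose mode-$n$ slices lie in the row space of $\tX_{(n)}$, so the problem separates over slices.

\paragraph{Updating the core}
With the wrapper fixed, an inner ALS loop updates the node tensors. Our results do not depend on the details of this loop. We call a change of one factor matrix, or of the whole core, a \emph{descent step} if it does not increase $f$. Both levels consist of descent steps.

\begin{remark}\label{rem:trunc}
The method of~\cite{CL} also lowers a rank when the corresponding unfolding of the core is too ill-conditioned. Following the analysis there, we keep all ranks equal to $r$. Truncation cannot rescue the runs in our lower bound: ranks never increase, and after a drop below $r$ the error is at least $g$. In our upper bound, truncation is never triggered if its thresholds are at least twice the condition numbers of the $\tT_{(n)}$.
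\end{remark}

\section{Convergence Analysis}\label{sec:conv}

The following assumptions are numbered to correspond to those of~\cite{CL}.

\vspace{0.1in}
\noindent{\bf A1} The set $\Omega$ contains each index with probability $p$, independently.

\vspace{0.05in}
\noindent{\bf A2} The target $\tT$ is fixed, has the form in Section~\ref{sec:alg}, has multilinear rank $(r,\dots,r)$, and satisfies $\ell_n(\tT)\le q$ for all $n$.

\vspace{0.05in}
\noindent{\bf A3} The range of every factor matrix produced during the run has $\ell\le4q$.

\vspace{0.05in}
\noindent{\bf A4} For some $\gamma\in(0,1]$ and all $t\ge1$, we have $f(\tX_t)\le\gamma^{-2}f(\llbracket\tT;\ma Q_1,\dots,\ma Q_N\rrbracket)$, where $\ma Q_n$ projects onto the range of the $n$th factor of $\tX_t$.

\vspace{0.05in}
\noindent{\bf A5} All factor matrices keep $r$ columns.

\vspace{0.1in}
\noindent Two comments are in order.

{\bf (a)} Assumption {\bf A4} follows from its counterpart in~\cite{CL}, which compares $f(\tX_t)$ with the best unconstrained core. Modal products can be absorbed into node tensors, so the projected target has a core on the given diagram. Hence an exact second level satisfies {\bf A4} with $\gamma=1$. In particular, {\bf A4} is automatic for the plain Tucker format.

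{\bf (b)} Assumption {\bf A3} is the one under study. It is imposed only in Theorem~\ref{thm:upper}(b).

\subsection{Lower Bound}\label{sec:lower}

Let $B_1,\dots,B_r\subset[d]$ be disjoint sets of size $m$, and consider the block diagonal tensor
\begin{equation}\label{block}
\tT=\sum_{\alpha=1}^r\ve 1_{B_\alpha}^{\otimes N},\qquad q=1/m,\qquad g=m^{N/2}.
\end{equation}
Tensors of this kind also underlie the bound in~\cite{KS}. All nonzero singular values of the unfoldings equal $g$. The core is diagonal, so {\bf A2} holds on every connected diagram with edge weights at least $r$: place a diagonal tensor at each node. This includes the CP, hierarchical Tucker, tensor train and tensor ring diagrams.

Fix $i_0\in B_1$, and let
\[
J=\{j\in B_1:\ \Omega\text{ meets }\{i_0\}\times\{j\}\times B_1^{N-2}\}.
\]
For small $\eta>0$, let $\tS_\eta$ be $\tT$ with the mode-2 slices indexed by $J$ multiplied by $-\eta$. Let $\tS'_\eta$ be $\tS_\eta$ with its mode-1 slice $i_0$ multiplied by $-1/\eta$.

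When $J$ is small, $\tS_\eta$ is incoherent and close to $\tT$. But every observed nonzero entry of its slice $i_0$ is tiny and has the wrong sign. The first update compensates with a huge negative row, as in $\tS'_\eta$. The next lemma shows that the factors and the core cannot undo this, even if they all move together.

\begin{lemma}\label{lem:valley}
Let $\tT$ be as in \eqref{block} and $0<\theta\le1/8$. Assume {\bf A1} and
\begin{equation}\label{range}
12N\,q^{N-1}\log d\ \le\ p\ \le\ \tfrac13\theta^2q^{N-2}.
\end{equation}
With probability (w.p.) at least $1-d^{-4}$, we have $|J|\le\frac23\theta^2m$, and for every $L>0$ there are $F\ge1$, $h\in(0,1/4)$ and a relatively open set $\sU\subset\sM$ such that:
\begin{enumerate}
\item[(i)] $\sU$ is a union of connected components of $\{\tX\in\sM:f(\tX)<F+h\}$;
\item[(ii)] $f(\tX)>F$ and $\|\tX-\tT\|_F\ge L$ for all $\tX\in\sU$;
\item[(iii)] $\tS'_\eta\in\sU$ for all sufficiently small $\eta>0$.
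\end{enumerate}
\end{lemma}

This gives our main theorem.

\begin{theorem}\label{thm:lower}
Under the hypotheses of Lemma~\ref{lem:valley}, the following holds w.p.\ at least $1-d^{-4}$. For every $L>0$ there is a nonempty, relatively open subset of $\sM$, consisting of $\theta$-warm starts, from which ALS fails. Namely, after the first mode-1 update, and after any further sequence of descent steps, the estimate $\tX$ satisfies
\[
\|\tX-\tT\|_F\ge L\qquad\text{and}\qquad f(\tX)>1.
\]
The open set contains a tensor with diagonal core. Every TLALS run from it that obeys {\bf A5} also satisfies {\bf A4} with $\gamma=0.8$.
\end{theorem}

\begin{remark}
In terms of the expected sample size, \eqref{range} reads
\[
12N(\mu r)^{N-1}d\log d\ \le\ pd^N\ \le\ \tfrac13\theta^2(\mu r)^{N-2}d^2 .
\]
The left inequality follows from the condition $p\ge4p_*$ of~\cite{CL}. At that sampling rate, failure already occurs at relative distance $O(\sqrt{\mu r\log d/d})$. So {\bf A3} cannot be restricted to $t=0$. The theorem does not say that a particular spectral initialization fails. It limits every guarantee that uses only the accuracy and the incoherence of the initial guess.
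\end{remark}

\subsection{Matching Upper Bound}

The iterates depend on $\Omega$, so concentration inequalities for fixed matrices, as used in~\cite{CL}, do not apply to them directly. We use a uniform inequality instead.

Let $M\in\{N-1,N\}$. Fix subspaces $V_1,\dots,V_M\subset\R^d$ with $\ell(V_n)\le q$. Denote their projectors by $\ma P_n$, and put $\ma P_n^\perp=\ma I-\ma P_n$. For a tensor $\tX$ of order $M$, define
\[
q_n(\tX)=\max\{q,\ell_n(\tX)\},\qquad
\Lambda(\tX)=\sum_{n=1}^M\|\tX\times_n\ma P_n^\perp\|_F^2\prod_{k\ne n}q_k(\tX).
\]
For $q^M\le\lambda\le1$, let
\[
\sZ(\lambda)=\{\tX+\tY:\ \Lambda(\tX)\le\lambda,\ \ \tY\in V_1\otimes\dots\otimes V_M,\ \ \|\tX+\tY\|_F\le1\}.
\]
Finally, write $\EO=p^{-1}\PO-\mathrm{Id}$.

\begin{lemma}\label{lem:sample}
Assume {\bf A1} on $[d]^M$. If $0<\varepsilon<1$ and $p\ge C\varepsilon^{-2}\lambda\log^4d$, then w.p.\ at least $1-d^{-10}$,
\begin{equation}\label{rip}
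|\ip{\tZ}{\EO\tZ'}|\le\varepsilon\qquad\text{for all }\tZ,\tZ'\in\sZ(\lambda).
\end{equation}
\end{lemma}

The closest earlier inequality we know is that of Yuan and Zhang~\cite{YZ} for incoherent tensor norms, which leads to a sample size with an additional $d^{3/2}$ term.

From now on, $V_n$ is the mode-$n$ space of $\tT$. On a mode-$n$ slice we use the $N-1$ spaces $V_k$ with $k\ne n$.

\begin{lemma}\label{lem:step}
Assume {\bf A2}. Let $\theta\le1/8$, $\varepsilon\le1/5$ and $\lambda=N4^N(q^{N-1}+\theta^2q^{N-2})\le1$. Suppose that \eqref{rip} holds on $[d]^N$ and on each of its $Nd$ slices. Let $\tX\in\sM$ satisfy $\|\tX-\tT\|_F\le2\theta g$ and $\ell_k(\tX)\le4q$ for all $k$. Let $\bX$ be the orthogonal projection of $\tT$ onto the space \eqref{W}. Then the mode-$n$ update $\tX^+$ is unique, and
\[
\|\tX^+-\bX\|_F\le2\varepsilon\|\tX-\tT\|_F,\qquad \ell_n(\tX^+)\le(1+5\varepsilon)^2q\le4q.
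\]
\end{lemma}

Here $\bX$ is the update that full observation would give. The lemma says that the sampled update is close to it and is again incoherent, so it can be iterated.

\begin{theorem}\label{thm:upper}
Assume {\bf A1} and {\bf A2}, and fix $\theta\in(0,1/8]$, $\gamma\in(0,1]$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that
\[
p\ge C(\rho\gamma)^{-2}\big(q^{N-1}+\theta^2q^{N-2}\big)\log^4d .
\]
Then w.p.\ at least $1-2Nd^{-9}$, every run from a $\theta$-warm start that obeys {\bf A4} and {\bf A5} also satisfies {\bf A3} and
\begin{equation}\label{linear}
\|\tX_t-\tT\|_F\le\rho\,\|\tX_{t-1}-\tT\|_F\qquad\text{for all }t\ge1.
\end{equation}
\item[(b)] Suppose instead that $p\ge C(\rho\gamma)^{-4}q^{N-1}\log^4d$. Then w.p.\ at least $1-d^{-10}$, \eqref{linear} holds for every run from a $\theta$-warm start that obeys {\bf A3}--{\bf A5}.
\end{enumerate}
\end{theorem}

Let $\theta_*$ be the supremum of those $\theta\le1/8$ for which all runs from $\theta$-warm starts that obey {\bf A4} (with $\gamma=1/2$) and {\bf A5} converge to $\tT$. Solving the conditions of the two theorems for $\theta$ gives the following.

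\begin{corollary}
Assume {\bf A1}, {\bf A2} and $p\ge Cq^{N-1}\log^4d$. Then
\[
\theta_*\ge\min\Big\{\frac18,\ \frac{c}{\log^2d}\sqrt{\frac p{q^{N-2}}}\Big\}\qquad\text{w.p.\ at least }1-2Nd^{-9}.
\]
For the tensor \eqref{block}, $\theta_*\le\sqrt{3p/q^{N-2}}$ w.p.\ at least $1-d^{-4}$.
\end{corollary}

Table~\ref{tab} compares the bounds for $N=3$. The methods of~\cite{XY,Tong} include an efficient initialization, while Theorem~\ref{thm:upper} takes the warm start as given.

\begin{table}[!ht]
\caption{Sample sizes for $d\times d\times d$ tensors with $\mu=O(1)$, ignoring logarithms. For~\cite{XY,Tong}, only the leading term in $d$ is shown and condition numbers are omitted.}
\label{tab}
\centering\vspace{0.1in}
\begin{tabular}{l||c|c}
\hline
Method & Sufficient & Necessary\\
\hline
Any method~\cite{KS} & & $r^2d$\\
Penalized Grassmannian descent~\cite{XY} & $r^{7/2}d^{3/2}$ & \\
Projected scaled gradient descent~\cite{Tong} & $r^{5/2}d^{3/2}$ & \\
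TLALS with {\bf A3} assumed (\cite{CL}, Theorem~\ref{thm:upper}(b)) & $r^2d$ & \\
TLALS from all $\theta$-warm starts (this paper) & $r^2d+\theta^2rd^2$ & $r^2d+\theta^2rd^2$\\
\hline
\end{tabular}
\end{table}

\section{Further Examples}\label{sec:ex}

The two examples below show that the $d^2$ term is not caused by the exact zeros in \eqref{block}.

\vspace{0.1in}
\noindent{\bf Example 1.}\;
\emph{Failure persists on an open set of targets.} Let $\widetilde\tT\in\sM$ be within Frobenius distance $\zeta$ of \eqref{block}, and let $\tilde f$ be its loss. Then $|\tilde f^{1/2}-f^{1/2}|\le\zeta$ everywhere. The proof of Theorem~\ref{thm:lower} joins every estimate to a point $\tX'$ near $\tS_\eta'$ by a path on which the loss is at most its value at $\tX'$. For a run on $\widetilde\tT$, this path satisfies $f^{1/2}\le f(\tX')^{1/2}+2\zeta$. The right side is less than $(F+h)^{1/2}$ if $\zeta$ and the neighborhood of starts are small. The path therefore stays in $\sU$. There are finitely many sets $\Omega$, so $\zeta>0$ can be chosen before sampling.

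\vspace{0.1in}
\noindent{\bf Example 2.}\;
\emph{For every target, the first update can be arbitrarily bad.} Assume {\bf A1} and {\bf A2}. We claim that w.p.\ at least
\[
1-pd^{N-2}\|\tT\|_F^2/(\theta g)^2-\exp(-pq^{1-N}),
\]
the error of the first update is unbounded over $\theta$-warm starts.

Fix a nonzero mode-1 slice $i_0$ of $\tT$. Its entries are at most $q^{(N-1)/2}$ times its norm, so at least $q^{1-N}$ of them are nonzero. Let $J$ now be the set of second indices of all observed entries in this slice. Each $j$ lies in $J$ w.p.\ at most $pd^{N-2}$. By Markov's inequality, with the stated probability a nonzero entry of the slice is observed and the rows $J$ of $\tT_{(2)}$ have Frobenius norm at most $\theta g$.

Let $\ma D_\eta$ be diagonal, with $\eta\in(0,1)$ on $J$ and $1$ elsewhere. Since $\sigma_r(\tT_{(2)})\ge g$, we have $\|\ma D_\eta\ve y\|^2\ge(1-\theta^2)\|\ve y\|^2$ on $V_2$. Hence $\tT\times_2\ma D_\eta$ is a $\theta$-warm start. Multiplying its slice $i_0$ by $1/\eta$ fits the observations in that slice exactly, so every mode-1 update fits them exactly. Such an update has the form $(\tT\times_1\ma B)\times_2\ma D_\eta$. Thus $\tT\times_1\ma B$ has an entry of order $1/\eta$, and the lower bound for $\ma D_\eta$ on $V_2$ shows that the norm of the update tends to infinity as $\eta\to0$.

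\section{Conclusion}\label{sec:end}

We have determined, up to logarithms, the worst-case radius within which TLALS converges from all incoherent initial guesses. The dependence on the dimension, the rank and the incoherence is sharp for every fixed order. At a constant radius, removing the assumption that the iterates stay incoherent multiplies the sample size by about $d/(\mu r)$.

Two questions are left open. One is the exact power of $\log d$. The other is whether the permanent failure in Theorem~\ref{thm:lower} occurs for almost every target, since Example~2 concerns only the first update.

\clearpage
\appendix
\noindent{\bf\large Appendix}

\section{Preliminary Lemmas}

The first lemma is the limiting case of the lower matrix Chernoff bound. The second is Dudley's inequality, with its tail bound integrated.

\begin{lemma}[{\cite[Theorem 5.1.1]{Tropp}}]\label{lem:chernoff}
Consider a finite sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. If the sum has mean $p\ma I$, then it is singular w.p.\ at most $ke^{-p/b}$.
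\end{lemma}

\begin{lemma}[{\cite[Theorem 8.1.6]{Ver}}]\label{lem:dudley}
Let $A$ be a bounded subset of a Euclidean space with $0\in A$, and let $\mathcal N(\tau)$ be its covering number at radius $\tau$. If $\bm\epsilon$ has independent uniform signs and $k\ge1$, then
\[
\Big(\mathbb E\sup_{\ve a\in A}|\ip{\bm\epsilon}{\ve a}|^k\Big)^{1/k}\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\tau)}\,d\tau+\sqrt k\operatorname{diam}A\Big).
\]
\end{lemma}

Next we list the properties of $\Omega$ needed for the lower bound. In the setting of Section~\ref{sec:lower}, put
\[
I_1=[d]\setminus\{i_0\},\qquad I_2=[d]\setminus J,\qquad I_n=[d]\quad(n\ge3).
\]
Let $B_0$ be the complement of $B_1\cup\dots\cup B_r$, and let $B^n_\alpha=B_\alpha\cap I_n$. We call $\prod_nB^n_{\alpha_n}$ the \emph{cell} with labels $\alpha_1,\dots,\alpha_N$.

\begin{lemma}\label{lem:events}
Under {\bf A1} and \eqref{range}, the following hold together w.p.\ at least $1-d^{-4}$.
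\begin{enumerate}
\item[(E0)] $1\le|J|\le\frac23\theta^2m$.
\item[(E1)] For every $(n,i,\alpha)\in[N]\times[d]\times[r]$ other than $(1,i_0,1)$, some observed entry has $i_n=i$ and $i_k\in B^k_\alpha$ for all $k\ne n$.
\item[(E2)] Every cell whose labels are all nonzero contains an observed entry.
\item[(E3)] For $\alpha\in[r]$, a function $\sum_n\varphi_n(i_n)$ on $\prod_nB_\alpha^n$ that vanishes at the observed entries of this cell vanishes on the whole cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=pm^{N-1}$, so that $12N\log d\le\Delta\le\theta^2m/3$. In particular $d\ge m\ge36N$. The number of observations in $\{i_0\}\times B_1^{N-1}$ lies in $[1,2\Delta]$ except w.p.\ $e^{-\Delta}+e^{-\Delta/3}\le2d^{-4N}$. This gives (E0).

Condition on these observations. The sets in (E1)--(E3) are now fixed and are disjoint from $\{i_0\}\times B_1^{N-1}$. Since $(m-1)(m-|J|)\ge m^2/2$, each set in (E1) or (E2) has at least $m^{N-1}/2$ elements. These two properties therefore fail w.p.\ at most $(Ndr+r^N)e^{-\Delta/2}\le(Nd^2+d^N)d^{-6N}$.

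The functions in (E3) form a space of dimension at most $Nm$ on a cell of size at least $m^N/2$. This space is invariant under a transitive group of permutations of the cell. So the rows $\ve u_\omega$ of an orthonormal basis matrix have equal norms, and $\|\ve u_\omega\|^2\le2N/m^{N-1}$. Apply Lemma~\ref{lem:chernoff} to the sum of $\ve u_\omega\ve u_\omega^\top$ over the observed entries of the cell. It shows that (E3) fails w.p.\ at most $rNm\,e^{-\Delta/(2N)}\le Nd^{-5}$. The failure probabilities add up to less than $d^{-4}$.
\end{proof}

The last lemma is the main tool for the upper bound. Its proof uses the sign sketches and the median of means of~\cite{AMS}, in the product form of~\cite{IM,BCLMO}. The additional idea is to give each slice a sketch whose length is proportional to its share of $\Lambda$, and to decode an entry using the shortest of the sketch lengths of its slices.

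\begin{lemma}\label{lem:cover}
Every $\tZ\in\sZ(\lambda)$ has $\|\tZ\|_{\max}\le C\sqrt\lambda$. For $d^{-M}\le\tau\le\sqrt\lambda$, the set $\sZ(\lambda)$ is covered by $\exp(C\lambda\tau^{-2}\log^2d)$ balls of radius $C\tau$ in $\|\cdot\|_{\max}$.
\end{lemma}

\begin{proof}
Write $\tZ=\tX+\tY$ as in the definition, and $q_n=q_n(\tX)$. For $S\subset[M]$, let $\tZ_S$ be obtained from $\tZ$ by applying $\ma P_n^\perp$ in the modes $n\in S$ and $\ma P_n$ in the others. Since $\tZ=\sum_S\tZ_S$, it suffices to prove both claims for each $\tZ_S$.

\emph{Step 1: the entries.} Suppose first that $S\ne\emptyset$, so that $\tY$ does not contribute to $\tZ_S$. Let $\ma Q_n$ project onto the mode-$n$ space of $\tX$, and set
\[
\ve u_{n,i}=\ma Q_n\ma P_n^\perp\ve e_i\quad(n\in S),\qquad \ve u_{n,i}=\ma P_n\ve e_i\quad(n\notin S).
\]
Then $\|\ve u_{n,i}\|\le2\sqrt{q_n}$. The entry of $\tZ_S$ at $\omega=(i_1,\dots,i_M)$ is $z_\omega=\tX(\ve u_{1,i_1},\dots,\ve u_{M,i_M})$. For $n\in S$, contracting $\tX$ with $\ve u_{n,i}$ in mode $n$ gives $\ve e_i^\top\ma P_n^\perp\tX_{(n)}$. Put
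\[
v_{n,i}=\|\ve e_i^\top\ma P_n^\perp\tX_{(n)}\|^2\prod_{k\ne n}q_k .
\]
By the definition of $\Lambda$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{entry}
\sum_{n\in S}\sum_iv_{n,i}\le\lambda,\qquad z_\omega^2\le4^{M-1}v_{n,i_n}\quad\text{for each }n\in S.
\end{equation}
This proves the first claim for $\tZ_S$.

\emph{Step 2: an estimator.} Fix a family $\Xi$ of at most $(2d)^4$ sign vectors in $\R^d$ such that a uniform member $\bm\xi$ has unbiased, 4-wise independent coordinates. Polynomials of degree at most three over a field of size $2^{\lceil\log_2d\rceil}$ give such a family. For every $\ve u$,
\begin{equation}\label{four}
\mathbb E[\bm\xi\bm\xi^\top]=\ma I,\qquad
\mathbb E[\ip{\bm\xi}{\ve u}^2\bm\xi\bm\xi^\top]=\|\ve u\|^2\ma I+2\ve u\ve u^\top-2\operatorname{diag}(u_i^2)\preceq3\|\ve u\|^2\ma I .
\end{equation}
A \emph{seed} is a tuple $(\bm\xi_1,\dots,\bm\xi_M)$ of independent uniform members of $\Xi$. For $n\in S$, consider
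\begin{equation}\label{est}
\tX(\bm\xi_1,\dots,\bm\xi_{n-1},\ve u_{n,i_n},\bm\xi_{n+1},\dots,\bm\xi_M)\prod_{k\ne n}\ip{\bm\xi_k}{\ve u_{k,i_k}} .
\end{equation}
Take Kronecker products of \eqref{four} over $k\neq n$. This shows that \eqref{est} has mean $z_\omega$ and second moment at most $12^{M-1}v_{n,i_n}$.

\emph{Step 3: approximating all entries.} Call a pair $(n,i)$ with $n\in S$ \emph{active} if $v_{n,i}>\tau^2$, and in that case put $\nu_{n,i}=\lceil v_{n,i}/\tau^2\rceil$. By \eqref{entry}, these integers sum to at most $2\lambda/\tau^2$. Let $K$ be the least odd integer greater than $8M\log d$. Draw $K$ independent lists, each of $\max\nu_{n,i}$ independent seeds.

If $(n,i_n)$ is inactive for some $n\in S$, estimate $z_\omega$ by zero. The error is at most $C\tau$ by \eqref{entry}. Otherwise, take the first $n\in S$ that minimizes $\nu_{n,i_n}$. Average \eqref{est} over the first $\nu_{n,i_n}$ seeds of each list, and take the median of the $K$ averages. Each average has variance at most $12^{M-1}\tau^2$, so it is within $C\tau$ of $z_\omega$ w.p.\ at least $3/4$. By Hoeffding's inequality, the median misses this accuracy w.p.\ at most $e^{-K/8}<d^{-M}$. Hence some choice of seeds works for all $\omega$ at once. Fix such a choice.

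\emph{Step 4: counting.} Record the active pairs, the integers $\nu_{n,i}$ and the seeds. For each active pair $(n,i)$ and each of the first $\nu_{n,i}$ seeds of each list, also record the two numbers
\[
\tX(\bm\xi_1,\dots,\ve u_{n,i},\dots,\bm\xi_M)\qquad\text{and}\qquad\ip{\bm\xi_n}{\ve u_{n,i}} .
\]
This record determines all the estimates. Indeed, the factors of \eqref{est} with $k\in S$ are recorded because $\nu_{k,i_k}\ge\nu_{n,i_n}$. Those with $k\notin S$ depend only on the seeds and the fixed projectors.

Since $\lambda\le1$ and $q_k\ge1/d$, the first recorded number is at most $d^{M-1}$ in absolute value. All the inner products are at most $\sqrt d$. Rounding the recorded numbers to multiples of $d^{-3M}$ therefore changes each estimate by at most $Cd^{-M}\le C\tau$. The rounded record has at most $CK\lambda/\tau^2$ items of $C\log d$ bits each. This gives the covering bound.

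\emph{Step 5: the case $S=\emptyset$.} Now $z_\omega=\tZ(\ma P_1\ve e_{i_1},\dots,\ma P_M\ve e_{i_M})$, so $z_\omega^2\le q^M\le\lambda$. Use the estimator $\tZ(\bm\xi_1,\dots,\bm\xi_M)\prod_k\ip{\bm\xi_k}{\ma P_k\ve e_{i_k}}$. By \eqref{four}, it has mean $z_\omega$ and second moment at most $3^M\lambda$. Steps 3 and 4 apply with $K$ lists of $\lceil\lambda/\tau^2\rceil$ seeds. For each seed we record the single number $\tZ(\bm\xi_1,\dots,\bm\xi_M)$, which is at most $d^{M/2}$ in absolute value.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[\bf Proof of Lemma~\ref{lem:valley}]
Fix $\Omega$ satisfying (E0)--(E3). In this proof, $c_0,c_1,\delta$ and the constants in $O(\cdot)$ may depend on $d$ and $\Omega$.

\emph{Step 1: coordinates.} Choose pivots $\pi_\alpha\in B_\alpha\setminus(J\cup\{i_0\})$ for $\alpha\in[r]$. For $\tX\in\sM$, let $\tG$ be its $r\times\dots\times r$ subtensor at the pivots. Suppose that $\tG$ has multilinear rank $(r,\dots,r)$. In any Tucker representation of $\tX$ with $r$ columns per factor, the pivot rows of each factor must then form an invertible matrix. After a change of bases,
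\[
\tX=\llbracket\tG;\ma A^{(1)},\dots,\ma A^{(N)}\rrbracket,\qquad\text{where row $\pi_\alpha$ of each $\ma A^{(n)}$ is $\ve e_\alpha$.}
\]
These factors need not be orthonormal. Row $i$ of $\ma A^{(n)}$, multiplied by $\tG_{(n)}$, gives the entries of $\tX$ with $i_n=i$ and pivots elsewhere. So the rows are unique and depend continuously on $\tX$. Thus $\tG$ and the non-pivot rows form a chart on a relatively open part of $\sM$.

For $\tT$, the core is the unit diagonal tensor $\te I$, and the rows in $B_\alpha$ equal $\ve e_\alpha$, where $\ve e_0=0$. Split the coordinates of $\tX$ into three groups:
\begin{itemize}
\item $\ve a$ is row $i_0$ of $\ma A^{(1)}$;
\item $\ve b=(\ve b_j)_{j\in J}$ lists the rows of $\ma A^{(2)}$ indexed by $J$;
\item $\ve x$ lists $\tG-\te I$ and the deviations of all other non-pivot rows from their values at $\tT$.
\end{itemize}
When $a_1<0$, write $\ve a=-\ve v/s$ with $s>0$ and $v_1=1$, and put
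\[
\varrho=s+\|\ve x\|+\|\ve b\|.
\]

Split $\Omega$ into $\Omega_x=\Omega\cap\prod_nI_n$, the part $\Omega_a$ with $i_1=i_0$, and the part $\Omega_b$ with $i_1\ne i_0$ and $i_2\in J$. Let $f_x$ and $f_a$ be the contributions of the first two parts to $f$. On $\Omega_b$, the target is the indicator of $E=\Omega_b\cap B_1^N$. Put $F=|E|$, which is at least $1$ by (E0) and (E1). Then
\begin{equation}\label{split}
f-F=f_x+f_a+\sum_{\omega\in\Omega_b}\tX_\omega^2-2\sum_{\omega\in E}\tX_\omega .
\end{equation}
We will find $c_0>0$ and $\delta\in(0,1/2)$ such that
\begin{equation}\label{key}
a_1<0,\quad\varrho\le\delta,\quad f_a\le\tfrac14\qquad\Longrightarrow\qquad f-F\ge f_a+c_0\varrho^2 .
\end{equation}

\emph{Step 2: the quadratic terms.} The restriction of $\tX$ to $\prod_nI_n$ is a polynomial function of $\ve x$ alone, and it agrees with $\tT$ at $\ve x=0$. Consider a directional derivative at $0$, with core variation $\dot\tG$ and row variations $\dot{\ve y}_{n,i}$. On the cell with labels $\alpha_1,\dots,\alpha_N$, it equals
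\[
\dot\tG(\ve e_{\alpha_1},\dots,\ve e_{\alpha_N})+\sum_n\te I(\ve e_{\alpha_1},\dots,\dot{\ve y}_{n,i_n},\dots,\ve e_{\alpha_N}).
\]
The $n$th summand is zero unless the labels $\alpha_k$ with $k\ne n$ are equal and nonzero. Suppose that the derivative vanishes on $\Omega_x$. There are three kinds of cells.
\begin{itemize}
\item If all labels are equal and nonzero, the derivative is an additive function, and it vanishes by (E3).
\item If exactly $N-1$ labels share a nonzero value, the derivative depends only on the remaining index, because $N\ge3$. It vanishes by (E1).
\item On any other cell, the derivative is constant. The constant is zero if some label is zero, and otherwise it is zero by (E2).
\end{itemize}
So the derivative vanishes on all of $\prod_nI_n$. The pivot entries give $\dot\tG=0$, and the entries with one non-pivot index then give $\dot{\ve y}_{n,i}=0$. Hence the Jacobian of the entries in $\Omega_x$ with respect to $\ve x$ is injective at $0$. For some $c_1>0$ and all small $\ve x$, it follows that
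\begin{equation}\label{fx}
f_x\ge c_1\|\ve x\|^2 .
\end{equation}

For $j\in J$ and $\alpha\in[r]$, apply (E1) to $(2,j,\alpha)$. It gives an entry of $\Omega_b$ at which $\tX$ equals $\ip{\ve b_j}{\ve e_\alpha+O(\|\ve x\|)}$. These entries are distinct, so for small $\ve x$,
\begin{equation}\label{fb}
\sum_{\omega\in\Omega_b}\tX_\omega^2\ge\tfrac12\|\ve b\|^2 .
\end{equation}

\emph{Step 3: the linear term.} Assume the left side of \eqref{key}, with $\delta$ small. For $\alpha\ge2$, apply (E1) to $(1,i_0,\alpha)$. It gives an entry of $\Omega_a$ at which $\tT$ is zero and $\tX$ equals $-s^{-1}\ip{\ve v}{\ve e_\alpha+O(\|\ve x\|)}$. Since $f_a\le1/4$, we get $|v_\alpha|\le s/2+O(\|\ve x\|\|\ve v\|)$. Together with $v_1=1$, this gives first $\|\ve v\|=O(1)$ and then
\[
\ve v=\ve e_1+O(\varrho).
\]

Let $\omega\in E$ have second index $j$. By the definition of $J$, there is $\omega'\in\Omega_a\cap B_1^N$ with the same second index. We can write
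\[
\tX_\omega=\ip{\ve b_j}{\ve w},\qquad\tX_{\omega'}=-s^{-1}\ip{\ve b_j}{\ve w'},
\]
where both $\ve w$ and $\ve w'$ have the form $\tG(\ve y_1,\cdot,\ve y_3,\dots,\ve y_N)$ with all $\ve y_k=\ve e_1+O(\varrho)$. For $\ve w'$, the first argument is $\ve v$. As $\tT_{\omega'}=1$ and $f_a\le1/4$, we have $\tX_{\omega'}\ge1/2$. Therefore $\ip{\ve b_j}{\ve w'}\le-s/2$.

We claim that $\ve w$ and $\ve w'$ are parallel up to second order. The vector $\te I(\ve y_1,\cdot,\ve y_3,\dots,\ve y_N)$ is the entrywise product of the $N-1\ge2$ vectors $\ve y_k$. Its first coordinate is $\beta=1+O(\varrho)$, and its other coordinates are $O(\varrho^2)$. The contribution of $\tG-\te I$ is $\ve z+O(\varrho^2)$, where
\[
\ve z=(\tG-\te I)(\ve e_1,\cdot,\ve e_1,\dots,\ve e_1)=O(\varrho)
\]
does not depend on the $\ve y_k$. So each of $\ve w,\ve w'$ equals $\beta(\ve e_1+\ve z)+O(\varrho^2)$, with its own $\beta$. It follows that $\ve w=\beta'\ve w'+O(\varrho^2)$ for some $\beta'\ge1/2$, and hence
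\begin{equation}\label{lin}
\tX_\omega\le-s/4+O(\varrho^3)\qquad\text{for all }\omega\in E.
\end{equation}
Substituting \eqref{fx}--\eqref{lin} into \eqref{split}, we obtain
\[
f-F\ge f_a+c_1\|\ve x\|^2+\tfrac12\|\ve b\|^2+\tfrac12s-O(\varrho^3).
\]
Since $s\ge s^2$, this proves \eqref{key} for small $\delta$.

\emph{Step 4: the valley.} For $0<h<\min\{1/4,c_0\delta^2\}$, let $\sU$ be the set of tensors in the chart with
\[
a_1<0,\qquad\varrho<\delta,\qquad f_a<1/4,\qquad f<F+h .
\]
It is relatively open in $\sM$. By \eqref{key}, its points satisfy $f>F$, $f_a\le h$ and $\varrho\le\sqrt{h/c_0}<\delta$.

Let $\tX\in\sM$ be a limit of points of $\sU$, with $f(\tX)<F+h$. Its pivot subtensor is within $\delta<1/2$ of $\te I$, so $\tX$ lies in the chart and the coordinates converge. The bounds $a_1\le-1/\delta$, $f_a\le h$ and $\varrho\le\sqrt{h/c_0}$ pass to the limit, so $\tX\in\sU$. Thus $\sU$ is both open and closed in the sublevel set, which proves (i).

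On $\sU$ we have $\|\tX\|_F\ge\|\ve a^\top\tG_{(1)}\|\ge1/(2s)\ge\frac12\sqrt{c_0/h}$. Taking $h$ small proves (ii).

Finally, $\tS'_\eta$ has coordinates $\ve x=0$, $\ve b_j=-\eta\ve e_1$ and $\ve a=-\ve e_1/\eta$. By the definition of $J$, it has $f_a=0$. It also has $\varrho=\eta(1+\sqrt{|J|})$ and $f=F(1+\eta)^2$. This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Take $\sU$ from Lemma~\ref{lem:valley}, and fix $\eta\le1/5$ with $\tS'_\eta\in\sU$. The tensor $\tS_\eta$ has a diagonal core and multilinear rank $(r,\dots,r)$. Moreover,
\[
\|\tS_\eta-\tT\|_F^2=(1+\eta)^2|J|m^{N-1}<\theta^2g^2,\qquad \ell_n(\tS_\eta)\le\frac1{m-|J|}<2q .
\]
So every $\tX_0\in\sM$ close enough to $\tS_\eta$ is a $\theta$-warm start. Let $\tX'$ be $\tX_0$ with its mode-1 slice $i_0$ multiplied by $-1/\eta$. Since $\sU$ is open, $\tX'\in\sU$ whenever $\tX_0$ is close enough to $\tS_\eta$.

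The first update $\tX^+$ minimizes the convex function $f$ over a linear subspace of $\sM$ that contains $\tX'$. The segment from $\tX'$ to $\tX^+$ therefore lies in $\sM$, and $f\le f(\tX')$ on it. Each later descent step also moves within a linear subspace of $\sM$, and by convexity $f\le f(\tX')$ on the corresponding segment. By (i), the resulting path stays in $\sU$. The two lower bounds follow from (ii).

Replacing the core of $\tX_t$ by the best unconstrained core is itself a descent step. So every tensor with the wrapper of $\tX_t$ has $f>F$, while $f(\tX_t)<F+h\le\frac54F$. This gives {\bf A4} with $\gamma=0.8$, also in the stronger form used in~\cite{CL}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sample}]
We combine Lemma~\ref{lem:cover} with the argument of Rudelson and Vershynin~\cite{RV}. Let
\[
\mathscr S=\{(\tZ\pm\tZ')/2:\ \tZ,\tZ'\in\sZ(\lambda)\},\qquad\Phi=\sup_{\tS\in\mathscr S}|\ip{\tS}{\EO\tS}| .
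\]
By polarization, the left side of \eqref{rip} is at most $2\Phi$. The set $\mathscr S$ contains $0$, lies in the Frobenius unit ball, and satisfies the bounds of Lemma~\ref{lem:cover} with larger constants.

Let $\mathcal N(\tau)$ be the covering number of $\mathscr S$ in $\|\cdot\|_{\max}$. For $\tau\le Cd^{-M}$, a grid gives $\log\mathcal N(\tau)\le d^M\log(1+1/\tau)$. Using Lemma~\ref{lem:cover} for larger $\tau$, together with $d^{-M}\le\lambda\le1$, we get
\[
\int_0^\infty\sqrt{\log\mathcal N(\tau)}\,d\tau\le Cd^{-M/2}\sqrt{\log d}+C\sqrt\lambda\log^2d\le C\sqrt\lambda\log^2d .
\]

For fixed $\Omega$, every $\tS\in\mathscr S$ has $\|\PO\tS\|_F^2\le p(1+\Phi)$. So the map $\tS\mapsto(\tS_\omega^2)_{\omega\in\Omega}$ is $2\sqrt{p(1+\Phi)}$-Lipschitz on $\mathscr S$, from $\|\cdot\|_{\max}$ to the Euclidean norm. Put $k=10\log d$. Symmetrize, and apply Lemma~\ref{lem:dudley} conditionally on $\Omega$:
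\[
\|\Phi\|_{L^k}\le\frac2p\Big\|\sup_{\tS\in\mathscr S}\Big|\sum_{\omega\in\Omega}\epsilon_\omega\tS_\omega^2\Big|\Big\|_{L^k}\le b\sqrt{1+\|\Phi\|_{L^k}},\qquad b=C\sqrt{\lambda/p}\,\log^2d .
\]
The hypothesis on $p$ makes $b\le\varepsilon/(4e)$. Hence $\|\Phi\|_{L^k}\le2b\le\varepsilon/(2e)$. By Markov's inequality, $2\Phi>\varepsilon$ w.p.\ at most $e^{-k}=d^{-10}$.
\end{proof}

The remaining two proofs use the following observation. Since $\tT\times_k\ma P_k^\perp=0$, every tensor $\tY$ of order $N$ with $\ell_k(\tY)\le4q$ for all $k$ has $\Lambda(\tY)\le N(4q)^{N-1}\|\tY-\tT\|_F^2$. The function $\Lambda$ is homogeneous of degree two, so for such $\tY$,
\begin{equation}\label{secant}
\tY-\tT\in\|\tY-\tT\|_F\cdot\sZ(\lambda)\qquad\text{whenever }\lambda\ge N4^Nq^{N-1}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
By Weyl's inequality, $\sigma_r(\tX_{(n)})\ge3g/4$. Any $\tZ\in\sW$ equals $\tX\times_n\ma B$ with $\ma B=\tZ_{(n)}\tX_{(n)}^\dagger$, and $\|\ma B\|\le4\|\tZ\|_F/(3g)$. For $k\ne n$, it follows that
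\begin{equation}\label{inW}
\ell_k(\tZ)\le4q,\qquad\|\tZ\times_k\ma P_k^\perp\|_F\le\|\ma B\|\,\|\tX-\tT\|_F\le3\theta\|\tZ\|_F .
\end{equation}
Using only $q_n(\tZ)\le1$ in mode $n$, we get
\[
\Lambda(\tZ)\le\big[(4q)^{N-1}+9(N-1)\theta^2(4q)^{N-2}\big]\|\tZ\|_F^2\le\lambda\|\tZ\|_F^2 .
\]
So \eqref{rip} gives $\|\PO\tZ\|_F^2\ge(1-\varepsilon)p\|\tZ\|_F^2$ on $\sW$, and $\tX^+$ is unique.

\emph{The total deviation.} Put $\tR=\tT-\bX$ and $\tD=\tX^+-\bX\in\sW$. Then $\tR\perp\sW$ and $\|\tR\|_F\le\|\tX-\tT\|_F$. The matrix $\bX_{(n)}$ is $\tT_{(n)}$ times the projector onto the row space of $\tX_{(n)}$. So the ranges of $\bX_{(n)}$ and $\tR_{(n)}$ lie in $V_n$. Together with \eqref{inW}, this shows that \eqref{secant} applies to $\bX$. The normal equations give $\ip{\tD}{\PO(\tD-\tR)}=0$. Therefore
\[
(1-\varepsilon)\|\tD\|_F^2\le p^{-1}\ip{\tD}{\PO\tR}=\ip{\tD}{\EO\tR}\le\varepsilon\|\tD\|_F\|\tR\|_F ,
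\]
which proves the first bound. In particular, $\|\tD\|_F\le\varepsilon g/2$.

\emph{The deviation in one slice.} Let $\tD_i$, $\tR_i$, $\tT_i$ and $\bX_i$ be the $i$th mode-$n$ slices, viewed as tensors of order $N-1$. A tensor with one slice equal to $\tD_i$ and the others zero belongs to $\sW$. So \eqref{inW} gives
\[
\Lambda(\tD_i)\le9(N-1)\theta^2(4q)^{N-2}\|\tD_i\|_F^2\le\lambda\|\tD_i\|_F^2 .
\]
Next, $\|\tR_i\|_F=\|\ve e_i^\top\ma P_n\tR_{(n)}\|\le2\theta\sqrt q\,g$. Since $\tR_i=\tT_i-\bX_i$ and $\tT_i\in\bigotimes_{k\ne n}V_k$, we also have
\[
\Lambda(\bX_i)\le(N-1)(4q)^{N-2}\|\tR_i\|_F^2\le\lambda qg^2 .
\]
Thus $\tR_i\in\sqrt q\,g\cdot\sZ(\lambda)$. The normal equations hold slice by slice, and $\tR_i\perp\tD_i$. Applying \eqref{rip} on this slice as above, we obtain $(1-\varepsilon)\|\tD_i\|_F^2\le\varepsilon\|\tD_i\|_F\sqrt q\,g$. Hence
\[
\|\tD_i\|_F\le2\varepsilon\sqrt q\,g .
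\]

\emph{Incoherence.} We have $\|\tX^+-\tT\|_F\le\|\tR\|_F+\|\tD\|_F\le g/2$, so $\sigma_r(\tX^+_{(n)})\ge g/2$. A unit vector in the mode-$n$ space of $\tX^+$ can thus be written as $\ve y=\tX^+_{(n)}\ve z$ with $\|\ve z\|\le2/g$. Since $\ma P_n^\perp\bX_{(n)}=0$, we have $\ve y=\ma P_n\ve y+\tD_{(n)}\ve z-\ma P_n\tD_{(n)}\ve z$. Consequently,
\[
|y_i|\le\sqrt q+\frac2g\big(\|\tD_i\|_F+\sqrt q\,\|\tD\|_F\big)\le(1+5\varepsilon)\sqrt q .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Put $\beta=\rho\gamma/(4\sqrt N)$. For (a), take $\varepsilon=\beta/2$ and $\lambda$ as in Lemma~\ref{lem:step}, and apply Lemma~\ref{lem:sample} to $[d]^N$ and to its $Nd$ slices. For (b), take $\varepsilon=\beta^2/4$ and $\lambda=N4^Nq^{N-1}$, and apply it to $[d]^N$ only. In both cases $\lambda\le1$, because $p\le1$ and $C$ is large. The rest of the proof is deterministic.

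\emph{One factor update.} Let $\tX\in\sM$ have $\ell_k(\tX)\le4q$ for all $k$, and $\|\tX-\tT\|_F\le2\theta g$. Define $\tD$ and $\tR$ as in the previous proof, so that $\tX^+-\tT=\tD-\tR$ and $\tD\perp\tR$. We claim that $\ell_k(\tX^+)\le4q$ for all $k$, and that
\begin{equation}\label{dev}
\|\tD\|_F\le\beta\|\tX-\tT\|_F .
\end{equation}
In case (a), this follows from Lemma~\ref{lem:step}, since the other mode spaces do not grow. In case (b), incoherence is assumed, so \eqref{secant} applies to both $\tX^+$ and $\bX$. The normal equations and the identity $\tD=(\tX^+-\tT)+\tR$ give
\[
\|\tD\|_F^2=-\ip{\tD}{\EO(\tX^+-\tT)}\le\varepsilon\big(\|\tX^+-\tT\|_F+\|\tR\|_F\big)\|\tX^+-\tT\|_F\le2\varepsilon\big(\|\tD\|_F^2+\|\tR\|_F^2\big).
\]
Hence $\|\tD\|_F^2\le4\varepsilon\|\tR\|_F^2$, which implies \eqref{dev}.

We draw two consequences. First, by orthogonality,
\begin{equation}\label{growth}
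\|\tX^+-\tT\|_F^2\le(1+\beta^2)\|\tX-\tT\|_F^2 .
\end{equation}
In particular, $\tX^+$ has multilinear rank $(r,\dots,r)$, so its factors span its mode spaces. Second, let $\ma Q_n$ project onto the range of the new factor. Since $\sigma_r(\bX_{(n)})\ge3g/4$, the range of $\bX_{(n)}$ is all of $V_n$. Therefore $\tT_{(n)}=\bX_{(n)}(\ma I+\bX_{(n)}^\dagger\tR_{(n)})$, where $\|\bX_{(n)}^\dagger\tR_{(n)}\|\le1/3$. Also $(\ma I-\ma Q_n)\bX_{(n)}=-(\ma I-\ma Q_n)\tD_{(n)}$. It follows that
\begin{equation}\label{space}
\|(\ma I-\ma Q_n)\tT_{(n)}\|_F\le\tfrac43\|\tD\|_F\le\tfrac43\beta\|\tX-\tT\|_F .
\end{equation}

\emph{One iteration.} Suppose that $\tX_{t-1}$ is a $\theta$-warm start, and put $e_{t-1}=\|\tX_{t-1}-\tT\|_F$. Since $(1+\beta^2)^{N/2}\le2$, \eqref{growth} keeps the error at most $2e_{t-1}\le2\theta g$ during the $N$ factor updates. So the preceding argument applies to each of them. Let $\widehat\tT=\llbracket\tT;\ma Q_1,\dots,\ma Q_N\rrbracket$. The $N$ modal projectors commute, so \eqref{space} gives
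\[
\|\widehat\tT-\tT\|_F^2\le\sum_n\|(\ma I-\ma Q_n)\tT_{(n)}\|_F^2\le N\big(\tfrac83\beta e_{t-1}\big)^2 .
\]
Both $\widehat\tT$ and $\tX_t$ have $\ell_k\le4q$ for all $k$. By \eqref{secant}, \eqref{rip} and {\bf A4},
\[
\|\tX_t-\tT\|_F\le\frac1\gamma\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\|\widehat\tT-\tT\|_F\le\frac{4\sqrt N\beta}{\gamma}\,e_{t-1}=\rho\,e_{t-1}.
\]
Thus $\tX_t$ is again a $\theta$-warm start, and the theorem follows by induction on $t$.
\end{proof}

\end{document}
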